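# Minimum Energy Routing Is Polynomially Suboptimal in Large Random UWB Networks of Fixed Density and Power

Claude

*Autonomous unpublished manuscript*

**Abstract**—Radunović and Le Boudec studied rate maximization in ultra-wide band (UWB) networks. They compared the minimum energy route (MER) of a flow with the routes obtained from it by skipping relays, and found the MER to be the best of these on random networks of up to 50 nodes. We ask whether this family of routes remains competitive with unrestricted routing as the network grows.

We show that it does not. Consider a static Poisson network of unit density in a square of area $n$, with equal power limits, path loss exponent $\gamma\ge2$ and randomly paired nodes. The following hold with high probability. (1) If all flows use routes of this family, then under any scheduling and power control the geometric mean of their rates is at most $n^{-1/2-1/28+o(1)}$ times the rate of an isolated link of unit length. (2) If the ratio of power to noise is bounded, other routes give every flow $n^{-1/2-o(1)}$ times that rate, and almost all of them have energy within a factor $1+o(1)$ of the minimum. (3) The cause is that minimum energy routes merge: a set of $n^{27/28+o(1)}$ nodes spends almost all the energy of almost all of them. We do not claim that the exponent $1/28$ is sharp.

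## I. INTRODUCTION

### A. Goals

We want to know how much rate a UWB network gives up by routing along minimum energy paths. In [16], Radunović and Le Boudec optimize power control, scheduling and routing jointly. To keep the problem tractable, they let a flow relay only over the nodes of one path, which in a static network with equal powers is its MER. They conclude that all these nodes should be used, and recommend a shortest path protocol. We examine the cost of the restriction itself.

### B. Physical Layer and Performance Metric

As in [16], the rate of a link is linear in the signal-to-noise ratio, with interference counted as noise. One bit sent over distance $d$ therefore needs an energy of order at least $d^\gamma$. The MER makes the best use of the *total* power of the network. However, power is limited at each node, so it also matters how the work is divided.

Our metric is proportional fairness. Maximizing the sum of the logarithms of the flow rates is the same as maximizing their geometric mean.

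### C. Problem Formulation

Nodes can be placed deliberately so that all shortest paths pass through one bottleneck. We consider instead the homogeneous scenario of [16, Sec. VII-B], with uniform positions and uniform traffic, and pose two questions:

- **Does minimum energy routing attain the optimal order of rate?** The routes are asymptotically straight, and straight lines spread the load evenly, so one might expect that it does.
- **If not, what repairs it?** Is it enough to tune hop lengths and the MAC protocol, and must much energy be sacrificed?

### D. Our Findings

The findings are asymptotic. They concern static random networks of unit density, with equal power limits and $\gamma\ge2$.

1) *A Polynomial Loss:* If the ratio of power to noise is bounded, minimum energy routing loses a factor of at least $n^{1/28-o(1)}$ in geometric mean rate. The loss survives any scheduling, power control, skipping of relays, or splitting of flows among the resulting paths (Theorems 1 and 2).

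2) *The Repair Costs Almost No Energy:* Steering each route through waypoints on the straight line to its destination recovers this factor. For almost all flows, the relative increase in route energy tends to zero (Theorem 2).

3) *Highways Form Spontaneously:* Almost all minimum energy routes, whatever their direction, run almost entirely on one set that contains a polynomially small fraction of the nodes (Theorem 3).

### E. Organization of This Paper

Section II reviews earlier work and Section III gives the model. Section IV states the theorems and the known results we use. Sections V and VI establish the highways, and Section VII derives the rates. Section VIII treats narrow-band networks and Section IX concludes. Two geometric lemmas are proved in the Appendix.

## II. RELATED WORK

The order $n^{-1/2}$ for the rate per flow in random multi-hop networks is due to [9] and [7]. Random UWB networks are treated, up to logarithmic factors, in [13]. These papers reach the optimal order with specially constructed routes. Our Theorem 2 is a variant of the straight line construction of [9] and serves as a benchmark. Our main contributions are Theorems 1 and 3.

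Conflicts between congestion and energy, or path length, are proved in [12] and [8] for specially chosen node placements. For random planar graphs, a backbone of heavily used nodes is observed numerically in [11]. We know of no earlier proof of a polynomial loss for uniformly random networks.

Minimum energy routes are the geodesics of the Euclidean first-passage percolation model of Howard and Newman [10], whose concentration bound we use. Infinite geodesics from a *single* source are known to be sparse, in this model [5] and on the square lattice [1]. On the lattice, [6] gives a power law for this sparsity. Under an assumption on the limit shape, it also shows that geodesics of length $L$ merge when their endpoints are within $L^{1/8-\epsilon}$ of each other. Doubly infinite lattice geodesics are ruled out in [15].

Statements of these kinds do not yield our bound. In a square of side $L$, the average node relays about $L$ flows, while a strip of width $L^{1/8}$ contains both endpoints of only about $L^{1/4}$ flows. We have to merge far more routes, with different sources and directions.

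Several of our tools are borrowed. The fluctuation exponent $1/8$ goes back to Newman and Piza [14], and a change of measure is used to force merging in [6]. The van den Berg–Kesten (BK) inequality is used to limit disjoint geodesics in an exactly solvable model in [3]. The path crossing argument of Proposition 2 is standard; see [2].

## III. ASSUMPTIONS AND MODELING

### A. Notations

- $\Pi$ is a Poisson process of unit intensity in the plane, and its elements are called nodes. The network consists of the nodes in a square of side $L=\sqrt n$.
- $\gamma\ge2$ is the path loss exponent, $P$ the power limit of each node, $\eta$ the noise power and $K$ the rate constant.
- $C,c>0$ are constants that may depend on $\gamma$ and $\epsilon$ and may change from line to line. We always assume that $L$ is large enough.
- "With high probability" means with probability tending to 1. A quantity is *negligible* if it is eventually smaller than every power of $1/L$.

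### B. Physical Network Model and MAC Layer

A schedule consists of slots of arbitrary relative lengths. In a slot, each node takes part in at most one link. An active link $(u,v)$ uses a power $p_u\le P$ and has rate

$$x_{uv}=K\,\frac{p_u|u-v|^{-\gamma}}{\eta+\sum_{u'\ne u}p_{u'}|u'-v|^{-\gamma}},\tag{1}$$

where the sum is over the other active senders. The time averages $\bar x_{uv}$ therefore satisfy

$$\sum_v\bar x_{uv}\,|u-v|^\gamma\le KP/\eta\qquad\text{for every }u.\tag{2}$$

Nodes do not move, and routing has no overhead.

### C. Routing

The *energy* of a walk $(u_0,\dots,u_t)$ is $\sum_i|u_i-u_{i+1}|^\gamma$. The MER of a flow is the path of least energy, through network nodes, from its source to its destination.

**Definition 1:** A path is *MER-based* if it is obtained from the MER by deleting any set of intermediate nodes. A routing is MER-based if each flow is split, in any proportions, among its MER-based paths.

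This covers the minimum energy, intermediate and direct strategies of [16].

### D. Traffic Demand and Performance Objective

The network nodes are matched uniformly at random into $I$ source–destination pairs, with at most one node left over. Flow rates $\mathbf f=(f_1,\dots,f_I)$ are feasible if, under some schedule, the traffic routed over each link is at most its average rate. We write $G(\mathbf f)=(\prod_i f_i)^{1/I}$, so that the utility of [16] is $I\log G(\mathbf f)$.

## IV. MATHEMATICAL ANALYSIS OF THE MODEL

### A. Main Results

Fix $\gamma\ge2$ and $\epsilon>0$.

**Theorem 1:** With high probability, for all $P$ and $\eta$, every $\mathbf f$ that is feasible under MER-based routing satisfies

$$G(\mathbf f)\le \frac{KP}{\eta}\,n^{-\frac12-\frac1{28}+\epsilon}.$$

**Theorem 2:** With high probability, there are single-path routes and a schedule that give every flow a rate of at least

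$$K\min\{P/\eta,1\}\;n^{-\frac12-\epsilon}.$$

All but $o(n)$ of these routes have at most $1+o(1)$ times the energy of the corresponding MER.

If $P/\eta$ is bounded, MER-based routing thus loses at least $(1/28-o(1))\log n$ of utility per flow.

**Theorem 3:** With high probability, there is a set $\mathcal H$ of at most $n^{27/28+\epsilon}$ nodes with the following property. For all but $o(n^2)$ pairs of network nodes, hops between nodes of $\mathcal H$ account for a fraction $1-o(1)$ of the energy of their MER.

### B. Minimum Energy Routes as Geodesics

For a point $a$ of the plane, let $\hat a$ be the nearest node of $\Pi$. The *geodesic* $\Gamma(a,b)$ is the path of least energy in $\Pi$ from $\hat a$ to $\hat b$. Its energy $T(a,b)$ is symmetric and obeys the triangle inequality. A geodesic that stays in the square is a MER. We use four known facts.

- **(K1)** Almost surely, all geodesics exist and are unique [10, Prop. 1.1]. Hence the common nodes of two geodesics form a subpath of each.
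- **(K2)** For $\gamma\ge2$, two geodesics whose polygonal lines intersect have a common node [10, Lemma 1.7].
- **(K3)** There is $\mu>0$ such that, for every $\kappa>0$ and some $c_\kappa,C_\kappa>0$,
$$\mathbb P\big(|T(a,b)-\mu\ell|\ge\ell^{1/2+\kappa}\big)\le C_\kappa\exp(-\ell^{c_\kappa}),$$
where $\ell=|a-b|$ [10, Thms. 2.1 and 2.2].
- **(K4)** Let $A$ be an increasing event for a Poisson process in a bounded rectangle. The probability that the process has $k$ disjoint subsets, each of which realizes $A$, is at most $\mathbb P(A)^k$. This is the BK inequality for Poisson processes [4], iterated.

Let $\Omega$ be the disc of radius $100L$ around the center of the square.

**Lemma 1:** There is $\lambda=L^{o(1)}$, with $\lambda\ge\log^2L$, such that the following event $\mathcal G$ fails with negligible probability. Every disc of radius 1 centered in $\Omega$ contains at most $\lambda$ nodes. Every disc of diameter $\lambda$ that meets $\Omega$ has a node in its interior. For all $a,b\in\Omega$,

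$$\big|T(a,b)-\mu|a-b|\big|\le\lambda\sqrt{1+|a-b|}.\tag{3}$$

**Lemma 2:** Assume $\mathcal G$, and let $a,b$ be within $10L$ of the center of the square. Then $\Gamma(a,b)$ lies in $\Omega$ and its hops have length at most $\lambda$. If also $|a-b|\ge\sqrt L$, it stays within $C\lambda L^{3/4}$ of the segment $[a,b]$. In that case any two points $p,p'$, in this order on its polygonal line, satisfy

$$\Big|p'-p-\ell\,\frac{b-a}{|b-a|}\Big|\le C\lambda(1+\ell)^{3/4},\qquad \ell=|p'-p|.\tag{4}$$

Both lemmas are proved in the Appendix.

### C. Techniques for Solving the Problem

We may assume $\epsilon<1/100$. Put

$$r=L^{4/7-2\epsilon},\quad \Delta=L^{1/14-\epsilon/2},\quad m=\lceil L^{13/14+\epsilon}\rceil,\quad k=\lceil L^{\epsilon/4}\rceil,$$

$$w=L^{3/4},\qquad h=\lambda^6r^{3/4},\qquad g=\lambda^{22}.$$

Note that $\Delta=r^{1/8}L^{-\epsilon/4}$.

We sample $m$ random routes and cut them into legs of length about $r$. Using planarity, we sort the legs into a small number of types. Apart from a few exceptions, a route can switch to any other leg of the same type at an extra cost of at most $\Delta$. But a route rarely has $k$ disjoint alternatives that are this cheap, so most legs must touch another sampled route.

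Finally, two routes join and separate at most once, so most of these contacts are complete overlaps. The sample therefore covers almost all of one more random route, and it will be our set $\mathcal H$.

## V. DISJOINT ROUTES OF NEARLY MINIMUM ENERGY

A *box* is a rectangle $Q$ with sides $r/2$ and $3h$. A *crossing* of $Q$ is a walk whose nodes lie in $Q$, whose hops have length at most $\lambda$, and whose ends are at least $r/3$ apart. A walk is *admissible* if a consecutive part of it is a crossing of $Q$.

**Definition 2:** $B(a,b,Q)$ is the event that $\hat a,\hat b\notin Q$ and there are $k$ admissible walks from $\hat a$ to $\hat b$, each of energy at most $T(a,b)+\Delta$, no two of which share a node in $Q$.

**Proposition 1:** There is a negligible $\tau$ such that, for all deterministic $a$, $b$ and $Q$,

$$\mathbb P\big(B(a,b,Q)\big)\le20k^{-1/2}\,\mathbb P\big(\Gamma(a,b)\text{ has a node in }Q\big)+\tau.$$

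*Proof:* We condition throughout on the nodes outside $Q$. Among these, let $u$ and $v$ be the nearest to $a$ and to $b$. Let $A_t$ be the increasing event that some admissible walk from $u$ to $v$ has energy at most $t$. Write $F(t)=\mathbb P(A_t)$ and $\bar F=1-F$. We first show that, for a negligible $\tau$ that depends on neither $t$ nor the conditioning,

$$F(t)\le2F(t-\Delta)+\tau,\qquad \bar F(t-\Delta)\le2\bar F(t)+\tau.\tag{5}$$

Add to $Q$ an independent Poisson process of intensity $\delta=1/(\lambda\sqrt{|Q|})$, and let $\mathbb P'$ be the law of the enlarged configuration. At a configuration with $N$ nodes in $Q$, its density with respect to $\mathbb P$ is $e^{-\delta|Q|}(1+\delta)^N$. This lies in $[1/2,2]$ when $|N-|Q||\le\lambda\sqrt{|Q|}/2$. Under either law, that condition fails with probability at most $2e^{-c\lambda^2}$. So (5) follows once we show that $\mathbb P'(A_{t-\Delta})\ge\mathbb P(A_t)$ up to a negligible error.

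Suppose that $A_t$ holds before the addition. Suppose also that no disc of radius 1 contains more than $\lambda$ nodes of $Q$, which fails with negligible probability. Fix a walk that realizes $A_t$, and a crossing in it.

For $1\le i\le r/(40\lambda)$, take the first node of the crossing at distance at least $10i\lambda$ from its start. The crossing later leaves the disc of radius 1 around that node. After erasing loops, it does so in at most $\lambda$ hops. So we can select a hop of length $d\ge1/\lambda$ that starts in this disc.

Draw a disc of radius $1/(10\lambda)$ around the midpoint of each selected hop. These small discs are disjoint, and each has at least a quarter of its area in $Q$. Relaying over a new node in one of them keeps the walk admissible, and saves an energy of at least

$$d^\gamma-2(0.6d)^\gamma\ge\lambda^{-\gamma}/4.$$

The number of small discs that receive a new node is a sum of independent indicators, with mean at least $c\delta r\lambda^{-3}=r^{1/8}L^{-o(1)}$. By the Chernoff bound it exceeds $4\lambda^\gamma\Delta$, except with negligible probability. In that case $A_{t-\Delta}$ holds after the addition. This proves (5).

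Next we bound the probability of $B=B(a,b,Q)$. On $B\cap A_t$ we have $u=\hat a$, $v=\hat b$ and $T(a,b)\le t$. Then $k$ disjoint sets of nodes in $Q$ realize $A_{t+\Delta}$, so (K4) gives

$$\mathbb P(B)\le\bar F(t)+F(t+\Delta)^k\qquad\text{for every }t.\tag{6}$$

Let $T_0<\infty$ be the infimum of the energies of the walks from $u$ to $v$ that have no node in $Q$. It is fixed by the conditioning, and $T(a,b)\le T_0$ on $B$. Hence also

$$\mathbb P(B)\le F(T_0+\Delta)^k.\tag{7}$$

We claim that $\mathbb P(B)\le2k^{-1/2}$. If $\bar F>k^{-1/2}$ everywhere, this follows from (7). Otherwise let $t$ be the least multiple of $\Delta$ with $\bar F(t)\le k^{-1/2}$. Two applications of (5) give $\bar F(t+\Delta)\ge k^{-1/2}/5$. Then (6) gives $\mathbb P(B)\le k^{-1/2}+e^{-\sqrt k/5}$, which proves the claim.

Now put $\theta=F(T_0-\Delta)$. If $\theta>1/10$, the claim gives $\mathbb P(B)\le20k^{-1/2}\theta$. If $\theta\le1/10$, then (5) and (7) give

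$$\mathbb P(B)\le(4\theta+3\tau)^k\le2^{1-k}(4\theta+3\tau)\le20k^{-1/2}\theta+\tau.$$

Finally, on $A_{T_0-\Delta}$ the geodesic $\Gamma(a,b)$ has a node in $Q$, since either one of its ends is in $Q$ or $T(a,b)<T_0$. Averaging over the nodes outside $Q$ completes the proof. □

## VI. HIGHWAYS IN A PLANE

All deterministic statements in this section assume $\mathcal G$.

### A. Frames, Fences and Legs

A *frame* is a Cartesian coordinate system $(\xi,\zeta)$ of the following kind. The angle of its $\xi$-axis is a multiple of $L^{-1/4}/10$ in $[0,2\pi)$. The center of the square has coordinates $(0,iw)$, for an integer $i$ with $|iw|\le L$. There are at most $C\sqrt L$ frames.

A pair $(a,b)$ of points of the square is *regular* if both are at least $L/\sqrt\lambda$ from the boundary and from each other. We assign to each regular pair, by a fixed rule, a frame whose $\xi$-axis is within angle $L^{-1/4}/10$ of $b-a$ and in which $|\zeta(a)|,|\zeta(b)|\le w$. By Lemma 2, $\Gamma(a,b)$ lies in the square. It also lies well inside the *corridor* $\{|\xi|\le L,\ |\zeta|\le\lambda^2w\}$ of its frame.

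Call a geodesic covered by (4) *flat* if the direction from $a$ to $b$ is within angle $\lambda^5L^{-1/4}$ of the $\xi$-axis. For a flat geodesic, (4) holds with that direction replaced by the axis and $C\lambda$ replaced by $C\lambda^5$. Consequently,

$$\ell\le\max\{\lambda^{21},\,2(\xi(p')-\xi(p))\},\qquad|\zeta(p')-\zeta(p)|\le C\lambda^5(1+\ell)^{3/4}.\tag{8}$$

*Fence* $j$ of a frame consists of the points $(jr,ig)$, $i\in\mathbb Z$, that lie in the corridor. For a regular pair, $j$ is *interior* if

$$\xi(a)+L/\lambda\le jr\le\xi(b)-L/\lambda.$$

For such $j$, let $v_j$ be the first node of $\Gamma(a,b)$ with $\xi\ge jr$, and let $z_j$ be a nearest point of fence $j$. Then $|v_j-z_j|\le g$, so $T(v_j,z_j)\le Cg$.

If $j$ and $j+1$ are interior, *leg* $j$ is the subpath from $v_j$ to $v_{j+1}$. Its ends are between $r/2$ and $3r$ apart. With $s=\lfloor\zeta(z_j)/h\rfloor$, its box is

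$$Q_{j,s}=[jr+r/4,\ jr+3r/4]\times[(s-1)h,\ (s+2)h].$$

By (8), the height of the leg stays within $h$ of $\zeta(z_j)$. The leg therefore contains a crossing of its box. To find one, take its first node to the right of the box and the last earlier node to the left of the box, and keep the nodes strictly between them.

### B. Ordering Along a Fence

In each frame, define reference points $\alpha^\pm=(-2L,\pm\lambda^4w)$ and $\beta^\pm=(2L,\pm\lambda^4w)$. Put

$$\Phi(z)=T(\alpha^-,z)-T(\alpha^+,z),\qquad\Psi(z)=T(z,\beta^-)-T(z,\beta^+).$$

Since $w^2/L=\sqrt L$, (3) shows that for $z$ in the corridor

$$\begin{aligned}T(\alpha^\pm,z)&=\mu(2L+\xi(z))+O(\lambda^8\sqrt L),\\ T(z,\beta^\pm)&=\mu(2L-\xi(z))+O(\lambda^8\sqrt L).\end{aligned}\tag{9}$$

In particular, $|\Phi|$ and $|\Psi|$ are at most $C\lambda^8\sqrt L$ there.

**Proposition 2:** Let $(a,b)$ and $(a',b')$ be regular pairs, possibly equal, with the same frame. Let $j$ be interior for both, and let $z'$ lie above $z$ on fence $j$. Then

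$$|T(a,z')-T(a,z)-T(a',z')+T(a',z)|\le\Phi(z')-\Phi(z).$$

The same holds with $b,b',\Psi$ in place of $a,a',\Phi$. In particular, $\Phi$ and $\Psi$ are nondecreasing along the fence.

*Proof:* The geodesics $\Gamma_1=\Gamma(\alpha^+,z)$ and $\Gamma_2=\Gamma(a,z')$ are flat. Both traverse the strip $\xi(a)+\lambda\le\xi\le jr-\lambda$.

Consider the left edge of the strip. By (8), every point of $\Gamma_2$ on it is within $g$ of $a$, and so has height less than $2w$. A point of $\Gamma_1$ on it is at least $L/(2\lambda)$ from $\hat z$. The unit vector from $\alpha^+$ to $z$ has $\zeta$-component at most $-\lambda^4w/(4L)$. By (4), such a point therefore has height at least

$$\lambda^3w/8-\lambda^2w-C\lambda w>2w.$$

On the right edge, (8) puts every point of $\Gamma_1$ within $g/3$ of $z$ and every point of $\Gamma_2$ within $g/3$ of $z'$. So $\Gamma_1$ is above $\Gamma_2$ on the left edge and below it on the right edge. The two lines intersect, and by (K2) they share a node. Exchanging their tails at that node gives the first of the inequalities

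$$T(\alpha^+,z')-T(\alpha^+,z)\le T(a,z')-T(a,z)\le T(\alpha^-,z')-T(\alpha^-,z).$$

The second follows by reflecting $\zeta$. Both also hold for $a'$, and the outer terms differ by $\Phi(z')-\Phi(z)$. Reflecting $\xi$ gives the statement for $\Psi$. □

### C. Exchanging Legs

**Definition 3:** The *type* of leg $j$ consists of its frame, the index $j$, and the triple

$$\big(\lfloor10\Phi(z_j)/\Delta\rfloor,\ \lfloor10\Psi(z_j)/\Delta\rfloor,\ \lfloor\zeta(z_j)/h\rfloor\big).$$

The leg is *steady* if $|\Psi(v_{j+1})-\Psi(v_j)|\le\Delta/10$.

Legs of the same type have the same box.

**Proposition 3:**

(a) There are at most $L^{2+o(1)}/(r\Delta)$ types.

(b) A regular pair has at most $L^{1/2+o(1)}/\Delta$ legs that are not steady.

(c) Suppose that $k$ steady legs of one type, with box $Q$, are pairwise node-disjoint. If one of them is a leg of the pair $(a,b)$, then $B(a,b,Q)$ holds.

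*Proof:* (a) By Proposition 2, all three entries of the triple are monotone along a fence. The number of triples on it is thus bounded by the *sum* of the numbers of values of the entries. This sum is at most $C(\lambda^8\sqrt L/\Delta+\lambda^2w/h)$, and $w/h\le L^{9/28+3\epsilon/2}\le\sqrt L/\Delta$. There are at most $C\sqrt L$ frames, each with at most $CL/r$ fences.

(b) Let $j_0$ and $j_1$ be the first and last interior indices. The numbers

$$e_j^\pm=T(v_j,v_{j+1})+T(v_{j+1},\beta^\pm)-T(v_j,\beta^\pm)$$

are nonnegative. For each sign, their sum over the legs is

$$T(v_{j_0},v_{j_1})+T(v_{j_1},\beta^\pm)-T(v_{j_0},\beta^\pm).$$

The nodes $v_{j_0},v_{j_1}$ lie in the corridor, and their abscissas differ by at least $L/\lambda$. By (3), the first term is $\mu(\xi(v_{j_1})-\xi(v_{j_0}))+O(\lambda^5\sqrt L)$. By (9), the whole sum is then $O(\lambda^8\sqrt L)$. Since $\Psi(v_{j+1})-\Psi(v_j)=e_j^--e_j^+$, statement (b) follows.

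(c) Let the leg of $(a,b)$ run from $v$ to $\bar v$. Let any of the $k$ legs, belonging to a pair $(a',b')$, run from $v'$ to $\bar v'$. The extra costs of exchanging the two legs are

$$\begin{aligned}X&=T(a,v')+T(v',\bar v')+T(\bar v',b)-T(a,b)\ \ge0,\\ X'&=T(a',v)+T(v,\bar v)+T(\bar v,b')-T(a',b')\ \ge0.\end{aligned}$$

Splitting $T(a,b)$ and $T(a',b')$ at the ends of their own legs gives

$$\begin{aligned}X+X'={}&[T(a,v')-T(a,v)-T(a',v')+T(a',v)]\\&+[T(\bar v',b)-T(\bar v,b)-T(\bar v',b')+T(\bar v,b')].\end{aligned}$$

Replace the four nodes by their fence points, at a cost of $Cg$, and apply Proposition 2. The types agree, so the first bracket is at most $\Delta/10+Cg$. The second is at most $|\Psi(\bar v')-\Psi(\bar v)|+Cg$. This is at most $3\Delta/10+Cg$, because the types agree and both legs are steady. Hence $X\le\Delta$.

Follow $\Gamma(a,v')$, then the leg from $v'$ to $\bar v'$, then $\Gamma(\bar v',b)$. This walk is admissible and has energy at most $T(a,b)+\Delta$. Its first and last parts are flat, so by (8) they avoid $Q$. Its nodes in $Q$ thus all belong to the chosen leg, and the $k$ legs give the walks required by Definition 2. □

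### D. Counting the Legs That Are Not Shared

Draw pairs $(a_i,b_i)$, $1\le i\le m$, of independent uniform points of the square, independently of $\Pi$ and of the traffic. The geodesics of the regular pairs among them are the *sampled routes*. A leg of a sampled route is *shared* if it is contained in another sampled route.

**Proposition 4:** Let $Y$ be the number of legs that are not shared. Then

$$\mathbb E[Y\mathbf 1_{\mathcal G}]\le CL^{-\epsilon/8}\,mL/r.$$

*Proof:* Call a leg *isolated* if it has no node in common with any other sampled route that has the same frame. Every leg that is not shared falls into one of four classes.

1) *Legs that are neither shared nor isolated.* Such a leg meets another route with the same frame without being contained in it. By (K1), it contains an end of the common subpath of the two routes. Each ordered pair of routes accounts for at most four such legs. A random pair has a given frame with probability at most $C(w/L)^2=C/\sqrt L$. The expected count is thus at most $Cm^2/\sqrt L\le CL^{-\epsilon}\,mL/r$.

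2) *Legs that are not steady.* By Proposition 3(b), there are at most $mL^{1/2+o(1)}/\Delta=L^{-3\epsilon/2+o(1)}\,mL/r$ of these.

3) *Isolated steady legs whose type has fewer than $k$ such legs.* By Proposition 3(a), there are at most $kL^{2+o(1)}/(r\Delta)=L^{-\epsilon/4+o(1)}\,mL/r$ of these.

4) *All other isolated steady legs.* Isolated legs of one type are pairwise disjoint. By Proposition 3(c), each leg of route $i$ in this class implies $B(a_i,b_i,Q)$, where $Q$ is its box. Different legs of one route have different boxes.

Condition on $(a_i,b_i)$, which fixes the frame, and sum Proposition 1 over the boxes $Q_{j,s}$ with $|j|\le L/r$ and $|s|\le L$. On $\mathcal G$, (8) shows that $\Gamma(a_i,b_i)$ has nodes in at most $C$ boxes for each $j$. The failure of $\mathcal G$ and the terms $\tau$ contribute negligibly. The expected count is thus at most $Ck^{-1/2}L/r$ per route.

Adding the four bounds proves the proposition. □

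### E. The Set of Highways

Let $\mathcal H$ be the set of nodes on the sampled routes with $i<m$.

**Definition 4:** A pair $(u,v)$ of network nodes is *captured* if $\Gamma(u,v)$ lies in the square, $T(u,v)\ge L/\lambda$, and $\Gamma(u,v)$ contains link-disjoint subpaths such that:

- all their nodes are in $\mathcal H$;
- each has its ends at least $r/2$ apart;
- their energies add up to at least $(1-\lambda^{-1/3})T(u,v)$.

**Proposition 5:** With high probability, $|\mathcal H|\le mL^{1+o(1)}$ and all but $o(n^2)$ pairs are captured.

*Proof:* By (8), the nodes of a sampled route with abscissas in a unit interval are within $\lambda^{21}$ of each other. On $\mathcal G$, each sampled route thus has at most $C\lambda^{43}L$ nodes. This bounds $|\mathcal H|$.

The $m$ pairs are exchangeable. By Proposition 4 and Markov's inequality, with high probability $(a_m,b_m)$ is regular and at most $L/(\lambda r)$ of its legs are not shared. By (3) and (8), these legs and the two end pieces of the route have total energy at most $CL/\lambda$. The whole route has energy at least $cL/\sqrt\lambda$. Its shared legs lie in $\mathcal H$, so $(\hat a_m,\hat b_m)$ is captured with high probability.

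Let $V_u$ be the area of the part of the Voronoi cell of $u$ that lies in the square. Given $\Pi$ and $\mathcal H$, the pair $(\hat a_m,\hat b_m)$ equals $(u,v)$ with probability $V_uV_v/n^2$. The sum of $V_uV_v$ over the pairs that are not captured therefore has expectation $o(n^2)$.

Fix $\kappa>0$. A network node with no other node within $2\kappa$ has $V_u\ge\pi\kappa^2/4$. So, with high probability, only $o(n^2)$ pairs of such nodes are not captured. The expected number of remaining network nodes is at most $4\pi\kappa^2n$. Letting $\kappa$ tend to zero slowly completes the proof. □

Since $mL^{1+o(1)}=n^{27/28+\epsilon/2+o(1)}$, Theorem 3 follows.

## VII. RATES OF THE ROUTING STRATEGIES

### A. MER-Based Routing

*Proof of Theorem 1:* Give each network node $u$ a price $c_u$, equal to 1 if $u\in\mathcal H$ and to $m/L$ otherwise. With high probability, $\sum_uc_u\le mL^{1+o(1)}$. The price of a path is the sum of $c_u|u-v|^\gamma$ over its hops $(u,v)$.

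We claim that, on $\mathcal G$, every MER-based path $\pi$ of a captured pair has price at least $L/(4\lambda)$. If $\pi$ has a hop of length at least $r/100$, that hop alone costs at least

$$(m/L)(r/100)^2\ge10^{-4}L^{15/14-3\epsilon}\ge L.$$

Otherwise, consider one of the subpaths of Definition 4, running from $z$ to $z'$. In the order of the geodesic, let $y$ be the first node of $\pi$ at or after $z$, and $y'$ the last node of $\pi$ at or before $z'$. Both $z$ and $y$ lie on the geodesic between two consecutive nodes of $\pi$, so (3) gives $T(z,y)\le\mu r/50$. Likewise $T(y',z')\le\mu r/50$, whereas $T(z,z')\ge\mu r/3$.

Hence $y$ precedes $y'$. The part of $\pi$ between them lies in $\mathcal H$ and has energy at least $T(y,y')\ge T(z,z')/2$. Summing over the subpaths proves the claim.

Multiply (2) by $c_u$ and sum over $u$. With the claim, this gives

$$\sum_{i\text{ captured}}f_i\le\frac{4\lambda}{L}\cdot\frac{KP}{\eta}\sum_uc_u\le\frac{KP}{\eta}\,n^{13/28+\epsilon/2+o(1)}.\tag{10}$$

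Given $\Pi$ and $\mathcal H$, the endpoints of each flow form a uniformly random pair of distinct network nodes. So, with high probability, $I=(1/2+o(1))n$ and all but $o(n)$ flows are captured. By (10) and the inequality of arithmetic and geometric means, the captured flows have geometric mean rate at most $(KP/\eta)\,n^{-15/28+\epsilon/2+o(1)}$.

With high probability no two network nodes are within $1/n$ of each other. Then (2) bounds every flow rate by $(KP/\eta)n^\gamma$. The $o(n)$ remaining flows thus raise the bound on the geometric mean by a factor of at most $n^{o(1)}$. □

### B. Waypoint Routing

*Proof of Theorem 2:* For a flow whose endpoints are at distance $d$, divide the segment between them into $\lceil d/g\rceil$ equal parts. Replace each division point, or waypoint, by the nearest network node. Join consecutive nodes by their MER, and erase loops.

Assume $\mathcal G$. Each waypoint moves by at most $2\lambda$, so consecutive nodes are within $2g$ of each other. Both their MER and their geodesic have energy at most $(2g)^\gamma$. These paths therefore have hops of length at most $2g$. By (3), they stay within $\rho=g^{\gamma+1}=L^{o(1)}$ of a waypoint.

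With high probability, all but $o(n)$ flows have their endpoints more than $\rho$ from the boundary and from each other. For such a flow, all the pieces are geodesics and the waypoints are at least $g/2$ apart. By (3), its route has energy at most $(1+o(1))\mu d$, and its MER has energy at least $(1-o(1))\mu d$.

Next we bound the load. Given the number of network nodes, the endpoints of the flows are independent uniform points. If a source is at distance $t$ from a fixed point, its segment passes within $2\rho$ of that point with probability at most $C\rho/t$. Averaging over the source gives $C\rho/L$. Apply the Chernoff bound at every integer point of the square. With high probability, every node then lies on at most $C\rho L$ routes.

On $\mathcal G$, the links of length at most $2g$ can be colored greedily with $L^{o(1)}$ colors, so that the senders of links of one color are at least $10g$ apart. Activate the colors for equal times, at full power. The links of one color are node-disjoint. Since $\gamma\ge2$, summing over dyadic annuli bounds the interference at each receiver by $CP\log L$.

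By (1), every such link has average rate at least $K\min\{P/\eta,1\}L^{-o(1)}$. Dividing this among at most $C\rho L=n^{1/2+o(1)}$ flows proves the theorem. □

## VIII. COMPARISON TO NARROW-BAND NETWORKS

Several findings of [16] separate UWB from narrow-band networks, but the loss found here is common to both. Suppose that the rate is $K\log(1+\mathrm{SNR})$. The proof of Theorem 1 uses the physical layer only through (2), which still holds because $\log(1+x)\le x$. The bound in Theorem 2 loses at most a factor of 2, because $\log(1+x)\ge\min\{x,1\}/2$. Theorem 3 does not involve rates at all.

## IX. CONCLUSIONS AND FUTURE WORK

In large static random networks of fixed density and bounded, equal power limits, every routing in the family studied in [16] is polynomially worse than the optimum. No choice of schedule or powers can close the gap. The remedy must come from the routing layer, and waypoints provide one at a vanishing relative cost in energy for almost all flows. These results are asymptotic and do not contradict the comparisons made in [16] on 50 nodes.

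We have not determined the exact size of the loss. Planar geodesics of length $L$ are predicted to merge across a width $L^{2/3}$, and a strip of that width contains about $n^{2/3}$ flows. This suggests, as a conjecture only, that the rate under minimum energy routing is $n^{-2/3+o(1)}$, a loss of $n^{1/6}$. Unequal power limits and three-dimensional networks are also left open.

## APPENDIX

*Proof of Lemma 1:* First take $\lambda=L^\kappa$ for a fixed small $\kappa>0$. The conditions on discs follow from Poisson tail bounds and a union bound over a grid. In the same way, except with negligible probability, every point within distance 1 of $\Omega$ has a node within $\log L$.

Apply (K3) and a union bound to the pairs of integer points that are within distance 1 of $\Omega$ and at least $L^{\kappa/4}$ apart. Except with negligible probability, they all satisfy $|T-\mu\ell|\le\ell^{1/2+\kappa/4}$. Closer pairs have $T\le CL^{\kappa/4}$, by the triangle inequality through a third point. Moving an argument of $T$ to the nearest integer point changes $T$ by at most $(1+2\log L)^\gamma$. This gives (3).

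The conditions become weaker as $\lambda$ grows. We may therefore let $\kappa$ tend to zero slowly enough that the failure probability stays negligible and $\lambda\ge\log^2L$. □

*Proof of Lemma 2:* We follow the straightness argument of [10]. Since $\gamma\ge2$, the disc that has a hop of a geodesic as its diameter has no node in its interior, for relaying over that node would save energy. On $\mathcal G$, a hop that starts in $\Omega$ thus has length at most $\lambda$.

Suppose that $\Gamma(a,b)$ had a node more than $50L$ from the center. The first such node $u$ would lie in $\Omega$, and (3) would give $T(a,u)>T(a,b)$, which is impossible. This proves the first assertion.

Let $u,p,p',v$ be nodes in this order on $\Gamma(a,b)$, with $\ell'=|u-v|\ge\lambda^4$. Put $S=|u-p|+|p-p'|+|p'-v|$. Energy is additive along a geodesic, so (3) gives $\mu(S-\ell')\le4\lambda\sqrt{1+S}$. This forces $S\le2\ell'$, and hence

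$$S-\ell'\le C\lambda\sqrt{\ell'}.\tag{11}$$

Taking $u=\hat a$, $v=\hat b$ and $p=p'$ confines the geodesic to an ellipse that lies within $C\lambda L^{3/4}$ of $[a,b]$.

Now let $p,p'$ be nodes at distance $\ell$. If $\ell<\lambda^4$, then (4) holds because its left side is at most $2\ell$. Otherwise extend the subpath from $p$ to $p'$, one hop at a time, until its ends $u,v$ are at least $2\ell$ apart or it is the whole geodesic. In both cases $\lambda^4\le\ell'\le3\ell$.

Let $\phi$ be the angle between $p'-p$ and $v-u$. Projection onto $v-u$ gives $\ell(1-\cos\phi)\le S-\ell'$. By (11), $\phi\le C\lambda\ell^{-1/4}$.

Repeat this step until the whole geodesic is reached. The distance between the ends at least doubles at each step but the last, so the angles add up to at most $C\lambda\ell^{-1/4}$. The directions of $\hat b-\hat a$ and $b-a$ differ by at most $C\lambda/\sqrt L\le C\lambda\ell^{-1/4}$. This proves (4) for nodes. Every other point of the polygonal line is within $\lambda$ of both ends of its hop, which changes only the constant. □
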